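# DENSITY-BASED DATA CLUSTERING BY COUNTING ALONE

Claude

*Autonomous unpublished manuscript*

Chen, Smid, and Xu proved three worst-case time bounds for density-based clustering of $n$ points in a fixed dimension $d\ge 2$, with an arbitrary density threshold. The bounds are $O(n^{2(1-1/(d+2))}\mathrm{polylog}(n))$ for the Euclidean metric, $O(kn\log n)$ in the plane for the distance function of a regular $k$-gon, and $O(n\log n+n(1/\epsilon)^{d-1})$ for the $\epsilon$-fuzzy distance function. Their proof rests on four range searching structures, three of which must support deletions. We give a self-contained proof that uses none of them. Clustering is first reduced to off-line counting. The counting is then done by a sweep for polygons, by merging sorted lists for the fuzzy distance, and by a recursion of constant depth for the Euclidean metric. All the algorithms are deterministic, run on the real RAM, and accept degenerate input.

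*Keywords*: Density-based clustering; off-line range counting; grids; hyperplane arrangements.

## 1. Introduction

Density-based clustering separates the crowded regions of a data set from each other and from scattered outliers. We study the version of Chen, Smid, and Xu [8]. The input is a set $S$ of $n$ points in $\mathbb{R}^d$, where $d\ge2$ is a constant, and two parameters $\delta>0$ and $\tau>1$. Let $N_\delta(p)$ be the closed ball of radius $\delta$ about $p$ for the chosen distance function, and let $S_\delta(p)=S\cap N_\delta(p)$.

1. A point $p\in S$ is *dense* if $|S_\delta(p)|\ge\tau$.
2. Take the sets $S_\delta(p)$ of all dense points $p$, and keep merging any two sets that intersect. The sets that remain are the *clusters*.
3. The *density-based clustering (DBC) problem* asks for the clusters and for the *noise*, that is, the points lying in no cluster.

In the *$\epsilon$-fuzzy* version, the algorithm may choose whether $q\in S_\delta(p)$ whenever $(1-\epsilon)\delta\le|p-q|\le(1+\epsilon)\delta$.

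The algorithm of [8] finds the dense points by range counting. It then grows each cluster by breadth-first search, deleting points from range reporting structures as it reaches them. Its time bounds depend on half-space range counting [2], dynamic half-space reporting [1], dynamic polygonal windowing [15], and BBD trees [5] with deletions.

Gunawan [13], Gan and Tao [12], and de Berg, Gunawan, and Roeloffzen [6] later treated the closely related DBSCAN problem by grouping the points into small cells. They link the cells by means of Delaunay triangulations, bichromatic closest pairs, or approximate search structures. Their bounds are better than those of [8] when $\tau$ is a constant. However, their brute-force density test costs $O(\tau n)$ time, which can be quadratic when $\tau$ is unrestricted.

We obtain the following deterministic algorithms, for every $\tau$.

- An exact algorithm for the Euclidean metric, taking $O(n^{2-2/(d+1)+\nu})$ time for any fixed $\nu>0$. This implies the bound of [8].
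- An exact algorithm for $d=2$ and the distance function of a regular $k$-gon, taking $O(kn\log n)$ time.
- An algorithm for the $\epsilon$-fuzzy distance function, taking $O(n\log n+n(1/\epsilon)^{d-1})$ time and $O(n)$ space.

We borrow the cells of [6,12,13], and observe that the counting routine which finds the dense points can also link the cells. No reporting, deletion, or closest-pair computation is then needed. The polygonal and fuzzy counting routines take a few lines each. The first is a variant of the wedge counting in [8]. The second starts from the common device of discretizing the input (e.g., see [17]).

A reader willing to quote half-space range counting, as [8] does, needs nothing more. Since that result is substantial, we prove the Euclidean counting bound as well. We claim no novelty for its exponent, and its outline is familiar: lift the points to a paraboloid [3], choose a net of hyperplanes [14], triangulate their arrangement [9], and exchange the roles of points and ranges [7]. Our net is built by a simplified form of Matoušek's merge-and-reduce method [16].

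The usual analysis of such a triangulation (e.g., see [19]) invokes the zone theorem for surfaces [4]. We triangulate so that only the part of the zone *outside* the paraboloid matters, a shortcut that we have not seen elsewhere. Raz [18] bounded this outer part by combining convexity with the deletion argument of [11]. Lemma 5 is a weaker form of her theorem, proved by her method.

Section 2 reduces clustering to counting. Section 3 gives the three counting routines and derives the theorem.

## 2. Main Idea and Overview of the Algorithm

We work on the real RAM. Points may coincide, in which case they are counted with multiplicity.

Let $N_\delta(p)=p+K$, where $K$ contains the Euclidean ball of radius $\delta/2$ about the origin and is contained in the one of radius $\delta$. This covers the Euclidean metric. It also covers a regular $k$-gon of radius $\delta$, whose inradius is $\delta\cos(\pi/k)\ge\delta/2$. We do not assume that $K=-K$, so $k$ may be odd. Our only subroutine is the following.

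> $\mathrm{Count}_K(P,Q)$: for every $q\in Q$, compute $|P\cap(q+K)|$.

The *size* of a call is $N=|P|+|Q|$.

Divide $\mathbb{R}^d$ into half-open cubical *cells* of side $\delta/(2d)$. Two cells, possibly equal, are *near* if their integer indices differ by at most $2d$ in each coordinate. Each cell is near to $O(1)$ cells, and if $q\in N_\delta(p)$, then the cells of $p$ and $q$ are near. The algorithm is as follows.

1. Call $\mathrm{Count}_K(S,S)$ to obtain the set $D$ of dense points.
2. Sort $S$ by cell, and find all near pairs of non-empty cells by binary search.
3. For each cell $A$ that meets $D$, start with $U_A=\emptyset$. For each non-empty cell $B$ near $A$, call $\mathrm{Count}_{-K}(D\cap A,\,S\cap B)$, and add to $U_A$ the points whose count is positive.
4. Form the bipartite graph that joins each such cell $A$ to the points of $U_A$. For each connected component containing a cell, output its points as a cluster. Output the other points as noise.

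**Lemma 1.** *Suppose that calls of size $N$ to $\mathrm{Count}_{K}$ and $\mathrm{Count}_{-K}$, on subsets of $S$, take $O(Nf(N))$ time, where $f$ is non-decreasing. Then the algorithm solves the DBC problem in $O(n\log n+nf(2n))$ time.*

**Proof.** Since $p\in q-K$ if and only if $q\in p+K$, Step 3 computes
$$U_A=\bigcup_{p\in D\cap A}S_\delta(p).$$
A cell has diameter at most $\delta/2$, so every set in this union contains $S\cap A$. We may therefore begin the merging that defines the clusters by forming the sets $U_A$. Step 4 completes the merging.

Each point takes part in $O(1)$ calls and belongs to $O(1)$ sets $U_A$. Hence the calls have total size $O(n)$, and so does the graph. No call has size above $2n$. □

*Remark.* The floor function is not needed to find the cells. At the outset, sort $S$ along each axis and shorten every gap longer than $3\delta$ to $3\delta$. For any two points, either their difference is unchanged, or their distance is at least $3\delta$ both before and after. After a translation, all coordinates lie in $[0,3\delta n]$. Binary search then rounds a coordinate down to a multiple of any $w\le\delta$ in $O(\log(2n\delta/w))$ time.

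## 3. Implementations of the Counting Step

### 3.1. *Counting in a Polygon*

**Lemma 2.** *If $K$ is a convex $k$-gon in the plane, then $\mathrm{Count}_K$ takes $O(kN\log N)$ time.*

**Proof.** Write $K=\{(x,y):x\in I,\ \ell(x)\le y\le u(x)\}$. Its indicator function is
$$[x\in I,\ y\le u(x)]-[x\in I,\ y<\ell(x)].$$
In each term, split $I$ into disjoint intervals on which the bounding function is linear. This gives at most k intervals in all, each a difference of two half-lines. So the indicator of $K$ is a signed sum of the indicators of at most $2k$ wedges
$$\{x\prec a,\ g(x,y)\prec b\},$$
where $g$ is linear and each $\prec$ stands for $<$ or $\le$.

For one wedge, visit the points $q\in Q$ by increasing $x$-coordinate. Keep the points $p\in P$ with $x(p)\prec x(q)+a$ in a balanced search tree ordered by $g$. One rank query counts those with $g(p)\prec g(q)+b$. This takes $O(N\log N)$ time per wedge. □

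### 3.2. *Counting on a Lattice*

**Lemma 3.** *Let $K$ be the Euclidean ball of radius $\delta$, and let $P$ and $Q$ lie in $w\mathbb{Z}^d$, where $0<w\le\delta$. Then $\mathrm{Count}_K(P,Q)$ takes $O(N\log N+N(\delta/w)^{d-1})$ time and $O(N)$ space.*

**Proof.** Sort $P$ and $Q$ lexicographically. There are $O((\delta/w)^{d-1})$ vectors $u\in w\mathbb{Z}^{d-1}$ with $|u|\le\delta$. For each of them, put $\rho=\sqrt{\delta^2-|u|^2}$. The lattice points of $q+K$ are partitioned among the segments from $q+(u,-\rho)$ to $q+(u,\rho)$. Each segment is an interval of the lexicographic order, so the number of points of $P$ on it is a difference of two ranks in $P$.

Translation preserves the lexicographic order. Thus, for a fixed $u$, the lists $Q+(u,-\rho)$ and $Q+(u,\rho)$ are already sorted. Merging each of them with $P$ gives all the ranks in $O(N)$ time. The number $\rho$ occurs only in comparisons, so no square root has to be computed. □

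### 3.3. *Counting in a Euclidean Ball*

Write the points of $\mathbb{R}^{d+1}$ as $(x,z)$ with $x\in\mathbb{R}^d$. For $p,q\in\mathbb{R}^d$, define
$$\hat p=(p,|p|^2),\qquad h_q(x,z)=z-2\langle q,x\rangle+|q|^2-\delta^2,\qquad \varphi(x,z)=|x|^2-z.$$
Then $|p-q|\le\delta$ if and only if $h_q(\hat p)\le0$. The function $\varphi$ is convex, vanishes at every $\hat p$, and has at most two zeros on any line. We say that an affine function $h$ *separates* two points $u,v$ if $h(u)h(v)<0$.

Faces of arrangements are taken to be closed. We use one textbook fact [10]: an arrangement of $s$ hyperplanes in fixed dimension has polynomially many faces, and these can be listed, with their incidences and sign vectors, in time polynomial in $s$.

Below, $t$ is a fixed positive integer. Constant factors may depend on $d$ and $t$, but exponents written $c$ or $O(1)$ depend only on $d$. Logarithms are to base 2.

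We first choose a small sample of the functions $h_q$.

**Lemma 4.** *Let $r\ge2$, and let $H$ be a list of $m\le r^t$ affine functions on $\mathbb{R}^{d+1}$. In $O(mr^{c})$ time, one can find a set $R$ of $O(r\log r)$ of them such that any two points separated by no member of $R$ are separated by at most $m/r$ members of $H$.*

**Proof.** For a list $G$, let $\mu_G(u,v)$ be the fraction of its members that separate $u$ and $v$. Let $b\ge r$ be a power of two. We first shrink any list $G$ of length at most $b^2$ to a list $G'$ of $b$ of its members, with repetition allowed, such that
$$\mu_G(u,v)\le 2\mu_{G'}(u,v)+O((\log b)/b)\quad\text{for all }u,v.\tag{1}$$

The sublist $X$ of $G$ that separates $u$ and $v$ depends only on their sign vectors. So there are $M=b^{O(1)}$ such sublists, and we can list them in $b^{O(1)}$ time. Pick the members of $G'$ one at a time. After $i$ picks, of which $x$ lie in $X$, give $X$ the weight
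$$2^{-x}(1-\mu/2)^{-i},\qquad\text{where }\mu=|X|/|G|.$$
A uniformly random pick preserves each weight in expectation. Hence some pick does not increase the total weight, and we find one by trying them all. After $b$ picks, every weight is at most $M$, so $2^{-x}\le M2^{-b\mu/2}$. Taking logarithms gives (1).

Now pad $H$ with constant functions until its length is a power of two, less than $2m$. While the length exceeds $b$, cut the list into blocks of length $b^2$ (one block if the list is shorter), and shrink every block. The blocks have equal length, so by averaging, (1) holds for the whole list in each round. There are at most $t$ rounds.

Let $R$ be the final list without the padding. If no member of $R$ separates $u$ and $v$, then $\mu_H(u,v)=O(2^t(\log b)/b)$. This is at most $1/r$ for a suitable $b=O(r\log r)$. The time is $O(mb^{O(1)})$. □

Next, consider an arrangement of hyperplanes within a $j$-dimensional flat of $\mathbb{R}^{d+1}$. A *chain* is a sequence of faces $F_1\subset\dots\subset F_j$ with $\dim F_i=i$. It is *mixed* if $\varphi\ge0$ somewhere on $F_1$ and $\varphi\le0$ somewhere on $F_j$. Let $Z_j(s)$ be the largest number of mixed chains in any such arrangement of at most $s$ hyperplanes.

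**Lemma 5.** *For $1\le j\le d+1$ and $s\ge2$, we have $Z_j(s)=O((s\log s)^{j-1})$.*

**Proof.** For $j=1$, a mixed chain is an edge containing a zero of $\varphi$, so $Z_1(s)\le4$. Let $j\ge2$, and take a set $R$ of $s\ge j$ hyperplanes.

The *frame* of a chain consists of the affine hulls $L_i$ of the faces $F_i$ and, for each $i\ge2$, the side of $L_{i-1}$ in $L_i$ on which $F_i$ lies. The frame and $F_1$ determine $F_2,\dots,F_j$ in turn. Each $L_{i-1}$ is the intersection of $L_i$ with a member of $R$. Fix $j-1$ such members for each frame, and call them its *supports*. There are at most $(2s)^{j-1}$ frames.

We count the pairs $(F,h)$ in which $F$ is a mixed chain and $h\in R$ is not a support of its frame. Each mixed chain gives $s-j+1$ pairs. Deleting $h$ enlarges $F$ to a mixed chain $F'$ of $R\setminus\{h\}$ with the same frame. There are at most $sZ_j(s-1)$ pairs $(F',h)$.

A pair $(F',h)$ arises at most twice. It arises twice only if $h$ cuts the edge $F_1'$ at an interior point $v$, and both chains into which $h$ cuts $F'$ are mixed. We bound the number of these repeated pairs in two cases.

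*Case 1: $\varphi(v)\ge0$.* Both halves of $F'_j$ contain a point with $\varphi\le0$. By convexity, so does $F'_j\cap h$. Thus
$$F'_2\cap h\subset\dots\subset F'_j\cap h$$
is a mixed chain of the arrangement induced on $h$, and $v$ is an endpoint of its edge. This chain and $v$ determine $F'$, because $F_i'$ is the smallest face of the arrangement of $R\setminus\{h\}$ that contains $F_i'\cap h$. So this case covers at most $2sZ_{j-1}(s-1)$ pairs.

*Case 2: $\varphi(v)<0$.* Both halves of $F_1'$ contain a point with $\varphi\ge0$. By convexity, all points of $L_1$ with $\varphi<0$ lie strictly between these two points. So $v$ is the only vertex on $L_1$, in the arrangement of $R$, at which $\varphi<0$. Moreover, $h$ is the only member of $R$ that crosses $L_1$ at $v$. Hence the frame determines $(F',h)$, and this case covers at most $(2s)^{j-1}$ pairs.

It follows that
$$(s-j+1)Z_j(s)\le sZ_j(s-1)+2sZ_{j-1}(s-1)+(2s)^{j-1}.$$
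Put $y(s)=Z_j(s)/\big(s(s-1)\cdots(s-j+2)\big)$, and divide the inequality by $s(s-1)\cdots(s-j+1)$. By induction on $j$,
$$y(s)\le y(s-1)+O\big((\log s)^{j-2}/s\big).$$
Since $y(j-1)=O(1)$, summation gives $y(s)=O((\log s)^{j-1})$. □

We now enclose each lifted point in a simplex that comes from a mixed chain.

**Lemma 6.** *Let $r\ge2$ and $|Q|\le r^t$. In $O((|P|+|Q|)r^c)$ time, one can partition $P$ into $O(r^d\log^{2d}r)$ groups of size at most $\lceil|P|/r^d\rceil$, and find for each group $P'$ a set $Q'\subseteq Q$ of size at most $|Q|/r$, with the following property. Each point of $Q\setminus Q'$ is within distance $\delta$ of all points of $P'$ or of none.*

**Proof.** Apply Lemma 4 to the functions $h_q$, $q\in Q$, with $(d+2)^2r$ in place of $r$. Take the zero sets of the resulting functions $R$, and add the facet hyperplanes of a box whose interior contains all points $\hat p$, $p\in P$. Construct the arrangement of these $s=O(r\log r)$ hyperplanes.

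In each bounded face $F$, choose a point $a(F)$ that minimizes $\varphi$. Such a point is the unique stationary point of $\varphi$ on the affine hull of some face of $F$. It can therefore be found by solving one linear system for each face of $F$.

For $p\in P$, put $x_{d+1}=\hat p$, and take a full-dimensional face $F_{d+1}$ containing it. This face is bounded. For $i=d+1,\dots,2$, follow the ray from $a(F_i)$ through $x_i$ to its last point $x_{i-1}$ in $F_i$. If $x_i=a(F_i)$, let $x_{i-1}$ be any vertex of $F_i$ instead. Let $F_{i-1}$ be a facet of $F_i$ containing $x_{i-1}$.

The point $x_i$ lies on the segment from $a(F_i)$ to $x_{i-1}$. By convexity and the choice of $a(F_i)$,
$$\varphi(x_i)\le\max\{\varphi(a(F_i)),\varphi(x_{i-1})\}=\varphi(x_{i-1}).$$
Hence $\varphi(x_1)\ge\varphi(\hat p)=0$, so the chain $F_1\subset\dots\subset F_{d+1}$ is mixed.

The construction also expresses $\hat p$ as a convex combination of $d+2$ points, namely the endpoints of $F_1$ and $a(F_2),\dots,a(F_{d+1})$. Let $V(p)$ consist of those that have a positive coefficient. Group the points of $P$ by the set $V(p)$. By Lemma 5, the number of groups is at most
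$$2^{d+2}Z_{d+1}(s)=O(r^d\log^{2d}r).$$
Cutting the groups down to the required size adds at most $r^d$ groups.

For a group with set $V$, let $Q'$ consist of those $q$ for which $h_q$ separates two points of $V$. Since $V$ lies in one face, no member of $R$ separates two of its points. There are fewer than $(d+2)^2$ pairs in $V$, so $|Q'|\le|Q|/r$.

If $q\notin Q'$, then $h_q\ge0$ throughout $V$ or $h_q\le0$ throughout $V$. So $h_q$ has the same sign, possibly zero, at all convex combinations of $V$ with positive coefficients. This gives the stated property. The arrangement has size $r^{O(1)}$, and all steps take $r^{O(1)}$ time per point by exhaustive search. □

**Lemma 7.** *If $K$ is the Euclidean ball of radius $\delta$, then $\mathrm{Count}_K$ takes $O(N^{2-2/(d+1)+\nu})$ time for any fixed $\nu>0$.*

**Proof.** We count, for every point of either set, its neighbors in the other set. This task is symmetric in $P$ and $Q$. Lemma 6 reduces it to the subproblems $(P',Q')$. Indeed, one distance test decides whether a point $q\in Q\setminus Q'$ is a neighbor of all of $P'$. We add $|P'|$ to the counter of each such $q$, and add the number of such $q$ to each counter in $P'$.

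Let $t$ be a multiple of $d+1$, and let $r=\lceil N^{1/t}\rceil$ throughout the recursion. In a problem of *level* $i$, both sets have size at most $n_i=r^{t-(d+1)i}$. The input has level $0$, and a problem of level $t/(d+1)$ is trivial.

To a problem of any earlier level $i$, apply Lemma 6. This gives subproblems with $|P'|\le n_i/r^d$ and $|Q'|\le n_i/r$. Apply the lemma again to each of these, with the two sets exchanged. Both sizes are now at most $n_i/r^{d+1}$. We have thus produced $O(r^{2d}\log^{4d}r)$ problems of level $i+1$, in $O(n_ir^{c+d+1})$ time.

The number of levels is constant, so level $i$ has $O(r^{2di+1})$ problems. Together they cost $O(r^{t+(d-1)i+c+d+2})$ time. This bound is largest at $i=t/(d+1)$. Since $r\le2N^{1/t}$, the total time is
$$O\big(N^{2d/(d+1)+(c+d+2)/t}\big).$$
As $c$ does not depend on $t$, we may take $t\ge(c+d+2)/\nu$. □

### 3.4. *The Resulting Time Bounds*

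We can now prove the main theorem of [8], with a smaller exponent in its first part.

**Theorem 1.** *Let $d\ge2$ be a constant, let $S$ be a set of $n$ points in $\mathbb{R}^d$, and let $\delta>0$ and $\tau>1$ be arbitrary. The DBC problem can be solved deterministically on the real RAM in*

1. *$O(n^{2-2/(d+1)+\nu})$ time for any fixed $\nu>0$, and in particular $O(n^{2(1-1/(d+2))})$ time, for the Euclidean metric;*
2. *$O(kn\log n)$ time, when $d=2$, for the convex distance function of a regular $k$-gon;*
3. *$O(n\log n+n(1/\epsilon)^{d-1})$ time and $O(n)$ space for the $\epsilon$-fuzzy distance function, for any $\epsilon>0$.*

**Proof.** Part 1 follows from Lemmas 1 and 7. Its second bound is the case $\nu=2/((d+1)(d+2))$. Part 2 follows from Lemmas 1 and 2, since $-K$ is also a convex $k$-gon.

For Part 3 we may assume $\epsilon\le1$, because an answer that is valid for one value of $\epsilon$ is valid for all larger values. Let $w=\epsilon\delta/d$, and obtain $p'$ from $p\in S$ by rounding every coordinate down to a multiple of $w$. By the remark in Section 2, this takes $O(n\log(2n/\epsilon))$ time, which is within the stated bound.

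Rounding changes each coordinate of a difference $p-q$ by less than $w$. It therefore changes each distance by less than $w\sqrt d\le\epsilon\delta$. So the rule
$$q\in S_\delta(p)\iff|p'-q'|\le\delta$$
is a permitted choice of fuzzy neighborhoods. Lemmas 1 and 3, applied to the rounded points, compute the exact clusters for this choice in $O(n\log n+n(1/\epsilon)^{d-1})$ time and $O(n)$ space. □
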